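\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mh}{\mathfrak{h}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}

\begin{document}
\title{The price of uniformity in bandwidth for smoothed empirical likelihood\\ on cubic windows when the design density may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varron and Van Keilegom proved that the normalised supremum of the smoothed empirical log-likelihood ratio, over locations, bandwidths and a VC class of events, tends to $1$ when the design density on $\R^d$ is continuous and bounded away from zero. We find the worst possible limit when the density is only bounded above. We consider VC kernels that are continuous and positive on a closed cube and vanish outside it. We keep the windows that hold $N\ge k_n\gg\log n$ observations and normalise by $\log(n/N)$, which is equivalent to the original normalisation in the original setting. The worst almost sure constant is exactly $1+(1-\theta)(\psi(d+1)-1)_+$, where $\psi(D)=D/4$ for even $D$, $\psi(D)=D/4-1/12$ for odd $D$, and $\theta\in[0,1)$ is determined by the growth exponents of $k_n$ and of the largest bandwidth. Thus the limit remains $1$ for all bounded densities if and only if $d\le3$. For $d\ge4$ the worst constant is attained by a continuous density with a single zero. Along one bandwidth sequence, the worst constant in probability is given by the same formula with $d$ in place of $d+1$. The main tool is a covering theorem, with sharp exponent, for cubes of small measure.
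\end{abstract}

\noindent{\large Key Words:} Empirical likelihood, local empirical processes, uniformity in bandwidth, degenerate design, shallow packings.

\section{Introduction and statement of the main results}
Let $(Y_i,Z_i)_{i\ge1}$ be independent copies of a vector $(Y,Z)$ in $\R^{d'}\times\R^d$, and let $\mu$ be the law of $Z$. For a kernel $K$, a set $C\subset\R^{d'}$, a bandwidth $h>0$ and a point $z$, put
\[
m(C,h,z):=\frac{\E\big[1_C(Y)K\big(\frac{Z-z}{h}\big)\big]}{\E\big[K\big(\frac{Z-z}{h}\big)\big]},\qquad
w_{C,h,z}(y,x):=\big(1_C(y)-m(C,h,z)\big)K\Big(\frac{x-z}{h}\Big).
\]
The empirical likelihood ratio (Owen, 2001) at the smoothed conditional probability $m(C,h,z)$ is
\[
\RR_n(C,h,z):=\max\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\,w_{C,h,z}(Y_i,Z_i)=0\Big\}.
\]
The confidence interval with critical value $c$ covers $m(C,h,z)$ exactly when $\RR_n(C,h,z)\ge c$. This ratio is self-normalised, so one may hope that its uniform behaviour does not require a lower bound on the density of $Z$. We determine how far this is true.

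Section 1.1 recalls the known result. Section 1.2 gives bounds valid for all bounded densities, and Section 1.3 gives examples that attain them. Both rest on a geometric theorem, stated in Section 1.4. The proofs are in Sections 2--4.

\subsection{A result of Varron and Van Keilegom}
Throughout, $H\subset\R^d$ is compact with nonempty interior and $O$ is an open neighbourhood of $H$. We use the following assumptions.
\begin{itemize}
\item[$(HK)$] $K$ is continuous and positive on $[-1/2,1/2]^d$, vanishes elsewhere and has integral one. Its translates and dilates form a VC subgraph class.
\item[$(H\CC)$] $\CC$ is a nonempty countable VC class of Borel sets, and $\mathrm{Var}(1_C(Y)\mid Z=z)$ is bounded away from zero for $C\in\CC$ and $z\in O$.
\item[$(Hf)$] $(Y,Z)$ has a density that is continuous in $z\in O$, and $f_Z$ is continuous and lies between two positive constants on $O$.
\end{itemize}
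The uniform kernel satisfies $(HK)$. Countability of $\CC$ only serves measurability. For such kernels and classes, Theorem 3 of Varron and Van Keilegom (2011), which builds on Einmahl and Mason (2000), reads as follows.

\begin{theo}[Varron, Van Keilegom, 2011]\label{VV}
Assume $(HK)$, $(H\CC)$, $(Hf)$, and that $K$ has bounded variation. Let $h_n=o(\mh_n)$, where both sequences satisfy $h\downarrow0$, $nh^d\uparrow\infty$, $nh^d/\log(1/h)\to\infty$ and $\log(1/h)/\log\log n\to\infty$. Then, almost surely,
\[
\lim_{n\to\infty}\ \sup_{z\in H,\ C\in\CC,\ h_n\le h\le\mh_n}\frac{-\log\RR_n(C,h,z)}{\log(h^{-d})}=1 .
\]
\end{theo}
The constant is the same as for a single bandwidth, so uniformity in $h$ costs nothing under $(Hf)$. Our proofs do not use Theorem \ref{VV}.

\subsection{Densities that are only bounded above}
We replace $(Hf)$ by an assumption that involves neither continuity nor a lower bound.
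\begin{itemize}
\item[$(Hf^-)$] The restriction of $\mu$ to $O$ has a bounded density, and $\mu(H)>0$.
\end{itemize}
Call $Q(z,h):=z+h[-1/2,1/2]^d$ a \emph{window}, and let $N_n(z,h)$ be the number of $i\le n$ with $Z_i\in Q(z,h)$. Two adjustments are needed. First, a window with one observation has $\RR_n=0$, so we keep only windows with at least $k_n$ observations. Second, $h^d$ no longer measures the mass of a window, so we replace it by $N_n(z,h)/n$. This leads to
\[
L_n:=\sup\Big\{\frac{-\log\RR_n(C,h,z)}{\log\big(n/N_n(z,h)\big)}:\ z\in H,\ C\in\CC,\ h_n\le h\le\mh_n,\ N_n(z,h)\ge k_n\Big\}.
\]
Let $L_n^0\le L_n$ be the same supremum restricted to $h=\mh_n$. In the setting of Theorem \ref{VV}, with $k_n=o(nh_n^d)$, neither adjustment has any asymptotic effect, and that theorem says that $L_n\to1$. Our assumption on the sequences is the following.
\begin{itemize}
\item[$(HV)$] $0<h_n\le\mh_n/4$, $\ \log(1/\mh_n)/\log\log n\to\infty$ and $k_n/\log n\to\infty$. Moreover $k_n=n^{\alpha+o(1)}$ and $\mh_n^d=n^{-\beta+o(1)}$, where $\alpha,\beta\ge0$ and $\alpha+\beta<1$.
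\end{itemize}
Set $\theta:=\beta/(1-\alpha)\in[0,1)$ and, for integers $D\ge1$,
\[
\psi(D):=\begin{cases}D/4,&D\text{ even},\\ D/4-1/12,&D\text{ odd},\end{cases}
\qquad\qquad \kappa(D):=1+(1-\theta)\big(\psi(D)-1\big)_+ .
\]
For $D=4,5,6,7,8$ we have $\psi(D)=1,\frac76,\frac32,\frac53,2$. In particular $\kappa(D)=1$ if and only if $D\le4$.

\begin{theo}\label{up}
Assume $(HK)$, $(H\CC)$, $(Hf^-)$ and $(HV)$. Then, almost surely,
\[
1\le\liminf_{n\to\infty}L_n^0\le\limsup_{n\to\infty}L_n\le\kappa(d+1).
\]
Moreover $\PP(L_n^0>\kappa(d)+\e)\to0$ for each $\e>0$. In particular, $L_n\to1$ almost surely if $d\le3$, and $L_n^0\to1$ in probability if $d\le4$.
\end{theo}

\subsection{Examples that attain the bounds}
Neither upper bound can be lowered, even when $(Hf)$ fails at only one point. Say that a design is \emph{almost regular} if $Z$ is independent of $Y$ and has a bounded continuous density on $\R^d$ with exactly one zero.

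\begin{theo}\label{low}
Fix $H$, a kernel satisfying $(HK)$ and sequences satisfying $(HV)$. Fix also a nonempty countable VC class $\CC$ and a law of $Y$ with $\inf_{C\in\CC}\mathrm{Var}(1_C(Y))>0$.
\begin{enumerate}
\item[(i)] If $d\ge4$, there is an almost regular design for which $L_n\to\kappa(d+1)$ almost surely.
\item[(ii)] If $d\ge5$, there is an almost regular design for which $L_n^0\to\kappa(d)$ in probability.
\item[(iii)] If $d\ge4$ and $\mh_n=n^{-\beta/d}$ with $\beta>0$, the design of (i) satisfies, almost surely,
\[
\liminf_{n\to\infty}L_n^0\le\kappa(d)<\kappa(d+1)=\limsup_{n\to\infty}L_n^0 .
\]
\end{enumerate}
\end{theo}

\begin{rem}
In the worst case, uniformity in the bandwidth costs exactly one dimension. For instance, take $d=4$, $\mh_n=n^{-1/8}$ and $k_n=(\log n)^2$. For the design of (i), $L_n^0\to1$ in probability while $L_n\to13/12$ almost surely. By (iii), $L_n^0$ has no almost sure limit, so the second assertion of Theorem \ref{up} cannot be made almost sure.
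\end{rem}

\begin{rem}
The critical value $c=(N_n(z,h)/n)^{\kappa(d+1)+\e}$ requires no knowledge of the density. Under the assumptions of Theorem \ref{up}, it eventually gives simultaneous coverage on all retained windows. This becomes false if $+\e$ is replaced by $-\e$.
\end{rem}

\begin{rem}
Several earlier works dispense with a lower bound on the density. Einmahl and Mason (2005) and Kim et al.\ (2019) bound unweighted deviations of density estimators uniformly in $h$. Gin\'e et al.\ (2004) and Dony and Einmahl (2006) allow weights of size $f_Z^{-s}$ with $s<1/2$. Self-normalised deviations are covered by the ratio inequalities of Alexander (1987), Gin\'e and Koltchinskii (2006) and Portier (2026), whose constants depend on complexity parameters of the class. To our knowledge, the sharp constants and the critical dimensions found here are new. We make no claim about kernels with round support, or about kernels that tend to zero at the boundary of the cube.
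\end{rem}

\subsection{A covering theorem for cubes of small measure}
The function $\psi$ comes from counting the essentially different cubes of mass at most $q$. All cubes are axis-parallel, and $D$ is the number of free parameters of a cube.

\begin{theo}\label{cover}
Let $\nu$ be a measure on $\R^d$ with density at most $1$, and let $0<\e<1$, $0<q\le2$. Let $\mathcal Q$ be the family of closed cubes $Q$ of side at most $1$ that contain the origin in their interior and satisfy $\nu(Q)\le q$, and put $D=d+1$. Alternatively, let $\mathcal Q$ be the subfamily with one prescribed side, and put $D=d$. Then $\mathcal Q$ can be split into at most
\[
B\,q^{-\psi(D)}\big(\log(8/q)\big)^B,\qquad B=B(d,\e),
\]
classes, in each of which $\nu(Q\triangle Q')\le\e q$. If $D\ge4$ and $\e<1/D$, the exponent $\psi(D)$ cannot be lowered, even when $\nu$ is Lebesgue measure on a fixed finite union of convex polytopes.
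\end{theo}

The closest results that we know belong to combinatorial geometry. Boissonnat et al.\ (1998) showed that, for $d\ge2$, the worst complexity of a union of $n$ equal cubes is of order $n^{\lfloor d/2\rfloor}$, while that of an $L^\infty$ Voronoi diagram is of order $n^{\lceil d/2\rceil}$. Through random sampling (Clarkson and Shor, 1989) and shallow packing bounds (Dutta et al., 2016), this leads to the exponent $\lfloor D/2\rfloor$ for arbitrary measures. Theorem \ref{cover} shows that a bounded density roughly halves it. Erickson (2005) found a related effect of spreading on Delaunay triangulations in $\R^3$.

Our example thickens the classical products of staircases that give lower bounds for unions of cubes. The dyadic decomposition in Step 1 below is the one used in range searching (Bentley, 1980). The new part of the argument is in Steps 2 and 3.

\section{Proof of Theorem \ref{cover}}
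In this section, constants $B$ and those implicit in $\asymp$ depend only on $d$.

\subsection{Step 1: heavy boxes}
Let $F:=\{1,\dots,d\}\times\{+,-\}$ be the set of faces. For $f=(l,\pm)$, write $f^*$ for the opposite face and $u_f:=\pm u_l$ for $u\in\R^d$. We identify a cube $\{u:u_f\le x_f\ \forall f\}$ of $\mathcal Q$ with the vector $x\in(0,1)^F$. Its side is $x_f+x_{f^*}$. Differences of such vectors lie in the $D$-dimensional space
\[
V:=\begin{cases}\{v\in\R^F:\ v_f+v_{f^*}\text{ does not depend on }f\},&D=d+1,\\
\{v\in\R^F:\ v_f+v_{f^*}=0\text{ for all }f\},&D=d.\end{cases}
\]

For $b\in\{0,1,2,\dots\}^F$, put $|b|:=\sum_fb_f$ and define the \emph{$b$-code} of $x\in\R^F$ by $[x]_b:=(\lfloor2^{b_f}x_f\rfloor)_{f\in F}$. It determines the $a$-code for every $a\le b$. Inequalities and maxima $\vee$ of vectors are taken coordinatewise.

A \emph{shape} is a vector $a\in\{0,1,2,\dots\}^F$ whose support contains exactly one face of each axis. If $\lfloor2^{a_f}x_f\rfloor$ is odd for every $f$ in the support of $a$, define the dyadic box
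\[
P_a(x):=\big\{u:\ \lfloor2^{a_f}x_f\rfloor-1<2^{a_f}u_f<\lfloor2^{a_f}x_f\rfloor\ \text{ for all }f\in\operatorname{supp}a\big\},
\]
which has volume $2^{-|a|}$. Otherwise put $P_a(x):=\emptyset$. By the binary expansion of the $x_f$, these boxes partition the cube $x$ up to a null set. Boxes with the same shape $a$ and different $a$-codes are disjoint. Moreover, for $x,x'\in\mathcal Q$,
\begin{equation}\label{mono}
[x]_a\le[x']_a\ \text{ on }\operatorname{supp}a\quad\Longrightarrow\quad P_a(x)\text{ is contained in the cube }x'.
\end{equation}

Put
\[
J:=\lceil\log_2(8d/\e q)\rceil,\qquad \rho:=4(2J)^d/\e,\qquad \ell:=\log_2(\rho/q),
\]
where $\log_2$ is the binary logarithm. Say that $a$ is \emph{heavy} for $x$ if its entries are at most $J$ and $\nu(P_a(x))\ge q/\rho$. Since the density is at most $1$,
\begin{equation}\label{len}
|a|\le\ell\quad\text{for every heavy shape }a .
\end{equation}
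Boxes whose shape has an entry larger than $J$ lie within $2^{-J}$ of a face, so their total mass is at most $2d\,2^{-J}\le\e q/4$. There are $(2J)^d$ other shapes. Hence the heavy boxes of a cube cover it up to mass $\e q/2$.

For each $x\in\mathcal Q$, choose a set $\mathcal S(x)$ of at most $2d$ heavy shapes whose maximum $A$ equals the maximum of all shapes that are heavy for $x$. Here $A=0$ if there are none. Put two cubes in the same class if they have the same set $\mathcal S$ and the same $A$-code. By (\ref{mono}), each of them contains all heavy boxes of the other, so their symmetric difference has mass at most $\e q$.

There are at most $((2J)^d+1)^{2d}$ possible sets $\mathcal S$. Fix one that occurs, and let $\NN(b)$ be the number of $b$-codes of cubes $x$ with $\mathcal S(x)=\mathcal S$. Note that $\NN(0)=1$. It suffices to prove that, for any distinct $a^1,\dots,a^p\in\mathcal S$,
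\begin{equation}\label{goal}
\NN(a^1\vee\dots\vee a^p)\le(B\rho)^p\,2^{\psi(D)\ell}.
\end{equation}

\subsection{Step 2: the cost of one more shape}
Regard each face $f$ as the nonzero linear form $v\mapsto v_f$ on $V$. Put $S_t(b):=\{f:b_f\ge t\}$ and
\[
\rk(b):=\sum_{t\ge1}\dim\operatorname{span}S_t(b),\qquad
\bar b_f:=\max\{t\ge0:\ f\in\operatorname{span}S_t(b)\}.
\]
At level $t$, only faces with $\bar b_f<t$ can enlarge the span of $S_t(b)$. Hence, for all vectors $a,b$,
\begin{equation}\label{sub}
\rk(b\vee a)-\rk(b)\le\sum_f(a_f-\bar b_f)_+\le|a| .
\end{equation}

By scanning the faces in decreasing order of $b_f$, we can select a basis $\mathcal B\subset F$ of the dual of $V$ such that $\mathcal B\cap S_t(b)$ spans $S_t(b)$ for every $t$. We call it a \emph{greedy basis} for $b$. It satisfies $\rk(b)=\sum_{f\in\mathcal B}b_f$. Every face $f$ is a combination, with bounded coefficients, of the $g\in\mathcal B$ with $b_g\ge b_f$. Therefore
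\begin{equation}\label{vol}
\operatorname{vol}(U_b)\asymp2^{-\rk(b)},\qquad\text{where }U_b:=\{v\in V:\ |v_f|\le2^{-b_f}\ \forall f\}.
\end{equation}
The next lemma is where the geometry of the cube matters.

\begin{lem}\label{dir}
For every $b$ and $f$ there is $v\in U_b$ such that $v_f=2^{-\bar b_f}$ and $v_g\ge0$ for all $g\ne f^*$.
\end{lem}
\textbf{Proof}: Let $t:=\bar b_f$ and $S:=S_{t+1}(b)$, so that $f\notin\operatorname{span}S$. A vector of $V$ belongs to $U_b$ if it vanishes on $S$ and its entries are at most $2^{-t}$ in absolute value.

If $f^*\notin S$, take $v_f=-v_{f^*}=2^{-t}$ and all other entries zero. If $f^*\in S$, then $D=d+1$, since otherwise $v_f=-v_{f^*}$ on $V$. Also $S$ contains no pair $\{g,g^*\}$, since $v_f=v_g+v_{g^*}-v_{f^*}$ on $V$. We can thus choose on each axis one face outside $S$, and $f$ is among the chosen faces. Let $v$ equal $2^{-t}$ on these faces and $0$ on the others. $\Box$

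\begin{lem}\label{step}
Let $a\in\mathcal S$, let $b$ be arbitrary, and put $\Delta(a,b):=\max_f(a_f-\bar b_f)_+$. Then
\[
\NN(b\vee a)\le B\rho\;2^{\rk(b\vee a)-\rk(b)-\Delta(a,b)}\,\NN(b).
\]
\end{lem}
\textbf{Proof}: Write $c:=b\vee a$ and $\Delta:=\Delta(a,b)$. If $\Delta>0$, let $f$ attain the maximum and take $v$ from Lemma \ref{dir}. Then $f\in\operatorname{supp}a$, so $f^*\notin\operatorname{supp}a$, and $v\ge0$ on $\operatorname{supp}a$. If $\Delta=0$, take $v=0$.

Let $x^1,\dots,x^N$ be cubes with $\mathcal S(x^i)=\mathcal S$, a common $b$-code and distinct $c$-codes. The $N2^\Delta$ sets
\[
x^i+j2^{-\Delta}v+U_c,\qquad1\le i\le N,\quad0\le j<2^\Delta,
\]
are contained in $x^1+3U_b$. By (\ref{vol}), it is enough to show that no point $y$ belongs to more than $3^{4d}\rho$ of them.

Put $y^j:=y-j2^{-\Delta}v$. If $y$ lies in the set indexed by $(i,j)$, then $x^i-y^j\in U_c$. Hence both $[x^i]_c-[y^j]_c$ and $[x^i]_a-[y^j]_a$ belong to $\{-1,0,1\}^F$. Consider the pairs $(i,j)$ for which these two differences take given values. Among them, $j$ determines $i$, because the $c$-codes are distinct.

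As $j$ increases, $[y^j]_a$ does not increase on $\operatorname{supp}a$. Its coordinate $f$ decreases strictly, because $2^{a_f}2^{-\Delta}v_f=1$. So the boxes $P_a(x^i)$ attached to our pairs are disjoint. By (\ref{mono}), they all lie in the cube attached to the smallest $j$. Each box has mass at least $q/\rho$ and that cube has mass at most $q$. There are therefore at most $\rho$ such pairs. $\Box$

\subsection{Step 3: end of the proof of the upper bound}
We prove (\ref{goal}) by induction on $p$, the case $p=0$ being clear. Let $A:=a^1\vee\dots\vee a^p$ and let $\mathcal B$ be a greedy basis for $A$. Assign each $f\in\mathcal B$ to one index $i$ with $a^i_f=A_f$. Let $s_i$ be the number of faces assigned to $i$, and let $\hat a^i$ equal $a^i$ on these faces and $0$ elsewhere. Then
\begin{equation}\label{own}
\sum_is_i=D,\qquad\rk(A)=\rk(\hat a^1\vee\dots\vee\hat a^p)=\sum_i|\hat a^i| .
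\end{equation}

Suppose first that $s_i\le1$ for some $i$, and let $b$ be the maximum of the other $p-1$ shapes. By (\ref{own}), the monotonicity of $\rk$ and (\ref{sub}),
\[
\rk(A)-\rk(b)=\rk(b\vee\hat a^i)-\rk(b)\le\Delta(a^i,b).
\]
Lemma \ref{step} gives $\NN(A)\le B\rho\,\NN(b)$, and the induction hypothesis applies to $b$.

Suppose now that $s_i\ge2$ for all $i$. Put $b^0:=0$, $b^i:=a^1\vee\dots\vee a^i$ and
\[
r_i:=\rk(b^{i-1}\vee\hat a^i)-\rk(b^{i-1}),\qquad r_i':=\rk(b^i)-\rk(b^{i-1}\vee\hat a^i).
\]
These numbers are nonnegative. From (\ref{len}), (\ref{sub}) and (\ref{own}) we obtain
\[
r_i\le s_i\Delta(a^i,b^{i-1}),\qquad r_i\le|\hat a^i|,\qquad|\hat a^i|+r_i'\le\ell,\qquad\sum_ir_i'=\sum_i\big(|\hat a^i|-r_i\big).
\]
Apply Lemma \ref{step} to $a^1,\dots,a^p$ in turn. Since $1/2\le1-1/s_i$, the total exponent of $2$ is
\begin{align*}
\sum_i\big(r_i+r_i'-\Delta(a^i,b^{i-1})\big)
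&\le\sum_i\Big(1-\frac1{s_i}\Big)r_i+\frac12\sum_i\big(|\hat a^i|-r_i\big)+\frac12\sum_ir_i'\\
&\le\sum_i\Big(1-\frac1{s_i}\Big)\big(|\hat a^i|+r_i'\big)\ \le\ \ell\sum_i\Big(1-\frac1{s_i}\Big).
\end{align*}
Finally, $1-1/s=s/4-(s-2)^2/4s$, and $(s-2)^2/4s\ge1/12$ for $s\ge3$. If $D$ is odd, some $s_i$ is at least $3$. So the last sum is at most $\psi(D)$, which proves (\ref{goal}). $\Box$

\subsection{Step 4: an extremal set}\label{gadget}
Let $D\in\{d,d+1\}$ with $D\ge4$. Put $\xi_l(u):=u_l$ for $l\le d$ and $\xi_{d+1}(u):=-3/2-u_1$. Split $\{1,\dots,D\}$ into consecutive blocks $E_1,\dots,E_p$ of size $2$, except that the last has size $3$ when $D$ is odd. Their sizes $s_i$ satisfy
\[
\sum_i(1-1/s_i)=\psi(D).
\]
No block contains both $1$ and $d+1$, so the $\xi_l$, $l\in E_i$, depend on $s_i$ different coordinates. Let $G_i$ be the set of $u$ whose other $d-s_i$ coordinates lie in $(-3/4,-1/4)$ and such that
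\[
|\xi_l(u)|<1/4\quad(l\in E_i),\qquad\sum_{l\in E_i}\xi_l(u)>0 .
\]
The $G_i$ are disjoint open convex polytopes. Let $G$ be their union.

For $t\in[-1/8,1/8]^D$, let $Q_t:=\prod_{l\le d}[t_l-h,t_l]$. Here $h:=3/2+t_1+t_{d+1}$ if $D=d+1$, while $h$ is any prescribed number in $[1,2]$ if $D=d$. Both $G$ and $Q_t$ lie in $(-3,3)^d$, and
\[
Q_t\cap G_i=\{u\in G_i:\ \xi_l(u)\le t_l\text{ for all }l\in E_i\}.
\]
Given $0<\delta_1,\dots,\delta_p\le\gamma\le1/8$, call $t$ \emph{admissible} if, for each $i$,
\[
t_l\in\delta_i\mathbb Z\cap[-\gamma,\gamma]\quad(l\in E_i),\qquad\sum_{l\in E_i}t_l=\delta_i .
\]
We then call $Q_t\cap G_i$ a \emph{cell of type $i$}. It is the product of a simplex and a cube, and $t_l-\delta_i<\xi_l\le t_l$ on it for all $l\in E_i$. This gives three properties.
\begin{itemize}
\item[(G1)] Distinct cells are disjoint, and a cell of type $i$ has volume $2^{s_i-d}\delta_i^{s_i}/s_i!$.
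\item[(G2)] The number of cells of type $i$ is of order $(\gamma/\delta_i)^{s_i-1}$.
\item[(G3)] Every union of one cell of each type equals $Q_t\cap G$ for an admissible $t$.
\end{itemize}

Let $\nu$ be Lebesgue measure on $G$, take $\gamma=1/8$, and for small $q$ choose the $\delta_i$ so that every cell has volume $q/p$. We obtain $\asymp q^{-\psi(D)}$ cubes of mass $q$, whose pairwise symmetric differences have mass at least $2q/p$. They all contain $(-1/2,\dots,-1/2)$ in their interior. A translation and a dilation by $1/2$ complete the proof of Theorem \ref{cover}. $\Box$

\section{Proof of Theorem \ref{up}}
From now on, $B$ denotes constants that may depend on the model but not on $n$ or $\e$. We write $w=w_{C,h,z}$, $Q=Q(z,h)$ and
\[
T_n(\varphi):=\sum_{i\le n}\big(\varphi(Y_i,Z_i)-\E\varphi(Y,Z)\big),\qquad\|\varphi\|^2:=\E\varphi^2(Y,Z).
\]
The functions $w$ are centred and uniformly bounded. For $z\in H$ and small $h$, our assumptions give
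\begin{equation}\label{var}
\mu(Q)/B\le\|w\|^2\le B\mu(Q),\qquad\mu(Q)\le Bh^d .
\end{equation}

\subsection{Reduction to standardised sums}
A uniformly bounded class is of \emph{VC type} if its $L^2$ covering numbers at radius $\e$ are at most $(A/\e)^A$ for some $A$, all $\e<1$ and all probability measures. This property is preserved by sums and products. It therefore holds for the functions $1_Q$, $w$, $w^2$ and $w-w'$. These classes are jointly measurable in their countable and Euclidean parameters.

We need three standard facts. The first combines Talagrand's inequality with a moment bound; see Gin\'e and Guillou (2002, Section 2) and Einmahl and Mason (2005, Section 2).

\begin{fact}\label{tal}
Let $\mathcal F$ be a measurable subclass of a fixed class of VC type, with $\|\varphi\|\le\sigma\le1/2$ on $\mathcal F$. If $\log(1/\sigma)\le x\le n\sigma^2$, then
\[
\PP\Big(\max_{j\le n}\sup_{\varphi\in\mathcal F}|T_j(\varphi)|>B\sigma\sqrt{nx}\Big)\le Be^{-x}.
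\]
\end{fact}

\begin{fact}[Bernstein's maximal inequality]\label{bern}
For bounded $\varphi$ and $x>0$,
\[
\PP\Big(\max_{j\le n}|T_j(\varphi)|>\|\varphi\|\sqrt{2nx}+2x\sup|\varphi|\Big)\le2e^{-x}.
\]
\end{fact}

Let $\PP_n^*$ refer to a sample whose size is Poisson with mean $n$. Under $\PP_n^*$, and for centred $\varphi$, $T_n(\varphi)$ denotes the sum of $\varphi$ over that sample.

\begin{fact}\label{poi}
An event has probability at most $e\sqrt n$ times larger for a sample of size $n$ than under $\PP_n^*$. Under $\PP_n^*$, the sums attached to functions with disjoint supports are independent. If the $\varphi_n$ are centred and uniformly bounded, $x_n\to\infty$ and $x_n=o(n\|\varphi_n\|^2)$, then
\[
\PP_n^*\big(T_n(\varphi_n)\ge\|\varphi_n\|\sqrt{2nx_n}\big)=e^{-(1+o(1))x_n}.
\]
\end{fact}
The first assertion follows by conditioning on the sample size. The last is the G\"artner--Ellis theorem, since the log-Laplace transform is $n\E(e^{\lambda\varphi_n}-1)\sim n\lambda^2\|\varphi_n\|^2/2$ as $\lambda\to0$.

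\begin{lem}\label{lin}
Almost surely, the following holds for $z\in H$, $h\le\mh_n$ and $C\in\CC$. For large $n$, $N_n(z,h)\ge k_n$ implies $\mu(Q)\ge k_n/2n$. Uniformly over $\mu(Q)\ge k_n/2n$,
\[
N_n(z,h)=(1+o(1))\,n\mu(Q),\qquad-\log\RR_n(C,h,z)=(1+o(1))\frac{T_n(w)^2}{2n\|w\|^2}.
\]
\end{lem}
\textbf{Proof}: Consider the $O(\log n)$ levels $q=2^ik_n/2n\le B\mh_n^d$, $i\ge0$. At each level, apply Fact \ref{tal} with $x=2\log n$ to the functions $1_Q$, $w$ and $w^2$ for which $\mu(Q)\le q$. By the Borel--Cantelli lemma, all their centred sums are $O(\sqrt{nq\log n})=o(nq)$. This proves the assertions on $N_n$. With (\ref{var}), it also shows that $S:=\sum_iw^2(Y_i,Z_i)\sim n\|w\|^2$ and $X:=T_n(w)=o(S)$, uniformly.

If $X=0$, then $\RR_n=1$. Otherwise, for $|\lambda|\le3|X|/S$,
\[
\sum_{i\le n}\log\big(1+\lambda w(Y_i,Z_i)\big)=\lambda X-(1+o(1))\lambda^2S/2 .
\]
This concave function thus has an interior maximiser $\lambda_n$, and its maximum is $(1+o(1))X^2/2S$. The weights $p_i=1/(n(1+\lambda_nw(Y_i,Z_i)))$ are feasible and satisfy the Lagrange conditions. Hence that maximum equals $-\log\RR_n$. $\Box$

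\subsection{Outer bounds}
We discretise and control oscillations, as in Einmahl and Mason (2000) and Varron and Van Keilegom (2011). The regular grid is replaced by the one supplied by Theorem \ref{cover}.

Let $D=d+1$, $\kappa=\kappa(D)$ and $\e\in(0,1)$. Put $n_r:=\lfloor(1+\e)^r\rfloor$. Let $\bar h_r$ be the maximum of $\mh_n$, and $q_r$ the minimum of $k_n/2n$, over $n_{r-1}<n\le n_r$. For each level $q=2^iq_r\le B\bar h_r^d$, $i\ge0$, let
\[
\mathcal F_{r,q}:=\{w_{C,h,z}:\ C\in\CC,\ z\in H,\ h\le\bar h_r,\ q/2<\mu(Q)\le q\}.
\]

\begin{lem}\label{net}
For large $r$ and every level $q$, the class $\mathcal F_{r,q}$ contains a net of radius $B\e\sqrt q$ for $\|\cdot\|$ with at most $q^{-\kappa-\e}$ elements.
\end{lem}
\textbf{Proof}: Let $M$ bound the density on $O$. Group the windows according to $\eta<h\le2\eta$, with $\eta$ a power of $2$. Only the $O(\log(1/q))$ values with $\eta<\bar h_r$ and $M(2\eta)^d>q/2$ occur. A window of such a group contains in its interior one of $O(\eta^{-d})$ points of $\eta\mathbb Z^d$.

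Move that point to the origin, divide lengths by $2\eta$, and divide the restriction of $\mu$ to $O$ by $M(2\eta)^d$. Theorem \ref{cover} then applies, with $\e^2$ in place of $\e$. Altogether, the windows split into classes in which $\mu(Q\triangle Q')\le\e^2q$. Up to a constant and a power of $\log(1/q)$, the number of classes is at most
\[
\max_\eta\ \eta^{-d}(\eta^d/q)^{\psi(D)}\le Bq^{-1}(\bar h_r^d/q)^{(\psi(D)-1)_+}\le q^{-\kappa-o(1)}.
\]
The last inequality holds because $(HV)$ gives $\bar h_r^d\le q^{\theta-o(1)}$, uniformly in the level.

Fix a class and a window $Q_0$ in it. For each $w$ whose window is in the class, the part of $w$ outside $\{Z\in Q_0\}$ has norm at most $B\e\sqrt q$. Now use the VC type property under the conditional law given $Z\in Q_0$. It splits these functions into a number of groups depending only on $\e$, in each of which the restrictions to $\{Z\in Q_0\}$ are within $2\e\sqrt q$ of each other. Take one function from each group. $\Box$

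\medskip
Apply Fact \ref{bern}, with $x=(\kappa+2\e)\log(1/q)$, to each element of the net. Apply Fact \ref{tal}, with $x=\log(1/q)$, to the differences $w-w'$ of norm at most $B\e\sqrt q$. Its conditions hold for large $r$, because $q\to0$ and $n_rq/\log n_r\to\infty$ uniformly. Using (\ref{var}), we obtain that, outside an event of probability at most $Bq^\e$,
\begin{equation}\label{outer}
\frac{T_n(w)^2}{2n\|w\|^2}\le(\kappa+B\e)\log\frac1{\mu(Q)}\qquad\text{for all }w\in\mathcal F_{r,q},\ n_{r-1}<n\le n_r .
\end{equation}
The sum of these probabilities over the levels is $O(\bar h_r^{d\e})$. This is summable in $r$, since $\log(1/\bar h_r)/\log r\to\infty$. The Borel--Cantelli lemma and Lemma \ref{lin} give $\limsup L_n\le\kappa(d+1)$ almost surely.

For $L_n^0$, repeat the argument with one value of $n$ in place of a block, and with the single side $h=\mh_n$. Theorem \ref{cover} now applies with $D=d$. So (\ref{outer}) holds with $\kappa=\kappa(d)$ at all levels, outside an event of probability $O(\mh_n^{d\e})\to0$. $\Box$

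\subsection{Inner bounds}
Divide $\R^d$ into cubes of side $\mh_n/2$. Only $O(\mh_n^{-d})$ of them meet $H$. Each of these has mass $O(\mh_n^d)$, and their total mass is at least $\mu(H)>0$. Hence at least $\mh_n^{-d}/B$ of them have mass at least $\mh_n^d/B$. Each such cube is contained in a window of side $\mh_n$ centred at one of its points in $H$, and each of these windows meets boundedly many others. So there are at least $\mh_n^{-d}/B$ disjoint windows with side $\mh_n$, centre in $H$ and mass of order $\mh_n^d\gg k_n/n$.

Fix $C\in\CC$ and $0<\tau<1$. Under $\PP_n^*$, the events
\[
T_n(w)\ge\|w\|\sqrt{2\tau n\log(\mh_n^{-d})}
\]
attached to these windows are independent, and each has probability $\mh_n^{d\tau+o(1)}$. By Fact \ref{poi}, the probability that none occurs in the original sample is at most $e\sqrt n\exp(-\mh_n^{-d(1-\tau)/2})$ for large $n$. This is summable by $(HV)$. Lemma \ref{lin} gives $\liminf L_n^0\ge\tau$ almost surely, and Theorem \ref{up} follows. $\Box$

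\section{Proof of Theorem \ref{low}}
Take $D=d+1$ for (i) and (iii), and $D=d$ for (ii). Then $D\ge5$, so that $\kappa(D)=\theta+(1-\theta)\psi(D)$. Let $G$ be the set of Section \ref{gadget}. We may assume that the origin is interior to $H$.

\subsection{Step 1: the design}
For $j\ge j_0$, with $j_0$ large, let $\Lambda_j\subset H$ be the cube with centre $(1/j,0,\dots,0)$ and side $1/(2j^2)$. These cubes are disjoint. Place in $\Lambda_j$ a number of order $2^{jd}j^{-2d}$ of disjoint translates of $2^{-j}(-3,3)^d$, each carrying the corresponding copy of $2^{-j}G$. Let $G^{(j)}$ be the union of these copies, and put
\[
\bar f:=\sum_{j\ge j_0}j^{-1}1_{G^{(j)}},\qquad\bar n_j:=\max\{n:\ \mh_n\ge2^{-j}\}.
\]
There is a bounded continuous probability density $f_Z$, vanishing only at the origin, such that
\begin{equation}\label{approx}
\int_{\Lambda_j}|f_Z-\bar f|\le1/\bar n_j\qquad\text{for all }j\ge j_0 .
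\end{equation}
Indeed, choose continuous functions $0\le g_j\le1_{G^{(j)}}$ with $\int(1_{G^{(j)}}-g_j)\le1/(2\bar n_j)$. The sum $\sum_jg_j/j$ is continuous, vanishes at the origin and has integral less than $1$. Add to it a bounded continuous nonnegative function that vanishes only at the origin and is at most $1/(2\bar n_j)$ on each $\Lambda_j$. Its values away from $H$ can be adjusted to make the total integral $1$.

Let $Z$ have density $f_Z$ and be independent of $Y$. Theorem \ref{up} applies to this design, so only lower bounds remain to be proved. Fix $C\in\CC$ and note that $m(C,h,z)=\PP(Y\in C)$.

\subsection{Step 2: a window with a large deviation}
Put
\[
q=q(n):=\frac{\log n}{n}\max_{i\le2n}k_i,\qquad\ell_n:=\log(1/q)\sim(1-\alpha)\log n .
\]
Let $j=j(n)$ be any deterministic choice with $1\le2^j\mh_n<4$. When $D=d$, we require $2^j\mh_n<2$ and prescribe the side $2^j\mh_n$ for the cubes $Q_t$. Note that $n\le\bar n_j$, that $j\to\infty$, and that $\log(2^{jd})=(\theta+o(1))\ell_n$.

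\begin{lem}\label{large}
Let $0<\tau<\kappa(D)$. Almost surely, for large $n$, there is a window $Q(z,h)\subset\Lambda_j$ which is a copy at scale $2^{-j}$ of a cube $Q_t$ with $\max_l|t_l|\le1/j$, and for which
\[
\|w\|^2=(1+o(1))\,q,\qquad T_n(w)\ge(1-o(1))\sqrt{2\tau nq\ell_n}.
\]
\end{lem}
\textbf{Proof}: We give each type of cell a variance proportional to the logarithm of the number of cells of that type. Put $\pi_i:=(1-1/s_i)/\psi(D)$, so that $\sum_i\pi_i=1$, and take $\gamma=1/j$. In each copy of $G$ we use the unscaled coordinates $u$ of Section \ref{gadget}.

Let $K_0(u)$ be the weight that the kernel with window $Q_0$ (that is, $t=0$) gives to the point of $Q_0$ nearest to $u$. By $(HK)$, the kernel with window $Q_t$ equals $K_0+o(1)$ on $Q_t$, uniformly over admissible $t$. Similarly, the average of $K_0^2$ on any cell of type $i$ is $c_i+o(1)$, where $c_i$ is its average on the part of the closure of $G_i$ on which $\xi_l=0$ for all $l\in E_i$. The $c_i$ lie between two positive constants. Define $\delta_i$ by
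\[
\mathrm{Var}(1_C(Y))\;c_i\;j^{-1}2^{-jd}\;\frac{2^{s_i-d}\delta_i^{s_i}}{s_i!}=\pi_iq .
\]
Then $s_i\log(1/\delta_i)=(1-\theta+o(1))\ell_n$, and in particular $\delta_i\le\gamma$ for large $n$. By (G2), each copy of $G$ has
\[
\exp\big\{\big(\pi_i(1-\theta)\psi(D)+o(1)\big)\ell_n\big\}
\]
cells of type $i$. The number of copies in $\Lambda_j$ is $\exp\{(\theta+o(1))\ell_n\}$.

For each cell $A$ of each copy, define the centred function $\varphi_A:=(1_C(y)-\PP(Y\in C))K_0(u)1_A(u)$. By (\ref{approx}), replacing $f_Z$ by $\bar f$ changes masses in $\Lambda_j$ by at most $1/n=o(q)$. Hence (G1) gives $\|\varphi_A\|^2=(\pi_i+o(1))q$ for cells of type $i$. If an admissible window has cells $A_1,\dots,A_p$, then in the same way
\[
\Big\|w-\sum_i\varphi_{A_i}\Big\|^2=o(q),\qquad\|w\|^2=(1+o(1))q,
\]
uniformly. There are $n^{O(1)}$ admissible windows, and $nq/\log n\to\infty$. Fact \ref{bern} and the Borel--Cantelli lemma therefore give, almost surely and uniformly,
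\begin{equation}\label{sum}
T_n(w)=\sum_iT_n(\varphi_{A_i})+o\big(\sqrt{nq\ell_n}\big).
\end{equation}

Call a cell $A$ of type $i$ \emph{good} if $T_n(\varphi_A)\ge\pi_i\sqrt{2\tau nq\ell_n}$. Call a copy of $G$ \emph{good} if it has a good cell of every type. Under $\PP_n^*$, cells are good independently, each with probability $\exp\{-(\pi_i\tau+o(1))\ell_n\}$.

If $\theta=0$, then $\tau<\psi(D)$. In any one copy, the expected number of good cells of each type then exceeds a positive power of $n$.

If $\theta>0$, we may increase $\tau$ so that $(1-\theta)\psi(D)<\tau<\kappa(D)$. Since $\sum_i\pi_i=1$, each copy is then good with probability
\[
\exp\big\{\big((1-\theta)\psi(D)-\tau+o(1)\big)\ell_n\big\},
\]
independently of the others. The expected number of good copies is $\exp\{(\kappa(D)-\tau+o(1))\ell_n\}$.

In both cases, the $\PP_n^*$-probability that no copy is good is at most $\exp(-n^c)$ for some $c>0$ and all large $n$. By Fact \ref{poi} and the Borel--Cantelli lemma, the original sample almost surely has a good copy for all large $n$. By (G3), there is an admissible window of that copy whose cells are all good. The lemma now follows from (\ref{sum}). $\Box$

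\subsection{Step 3: end of the proof of Theorem \ref{low}}
By (\ref{var}), the window of Lemma \ref{large} has mass of order $q\gg k_n/n$. By Lemma \ref{lin}, it holds at least $k_n$ observations and satisfies
\[
\frac{-\log\RR_n(C,h,z)}{\log(n/N_n(z,h))}\ge\tau-o(1).
\]
For (i), choose $j(n)$ with $2\le2^j\mh_n<4$. The side of the window then lies in $[\mh_n/4,\mh_n]\subset[h_n,\mh_n]$. For (ii), its side is $\mh_n$ by construction. Letting $\tau\uparrow\kappa(D)$ and using Theorem \ref{up} proves (i) and (ii).

For (iii), choose $j(n)$ with $1\le2^j\mh_n<2$. Restrict $n$ to the subsequence formed by the largest integers with $\mh_n\ge\frac32\,2^{-j}$, $j\ge j_0$. Along it, the window of Lemma \ref{large} has side $h\sim\mh_n$. Since $\mh_n$ is a negative power of $n$, there is a random integer $n'\sim n$ with $\mh_{n'}/h=1+O(1/n)$. Put $w':=w_{C,\mh_{n'},z}$. The density is bounded and $K$ is continuous on its cube, so $\|w-w'\|^2=o(q)$.

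Fix $\e\in(0,1)$ and apply Fact \ref{tal} twice, with $x=2\log n$. Apply it first to all differences $w-w'$ of norm at most $\e\sqrt q$. Apply it then to all $w'$ with $\|w'\|^2\le2q$, using only the observations with index between $(1-\e)n$ and $(1+\e)n$. Almost surely, for large $n$ in the subsequence,
\[
|T_{n'}(w')-T_n(w)|\le B\sqrt{\e nq\log n}.
\]
As $\e$ is arbitrary and $nq/k_{n'}\to\infty$, Lemma \ref{lin} gives $L_{n'}^0\ge\tau-o(1)$. Together with Theorem \ref{up}, this shows that $\limsup L_n^0=\kappa(d+1)$ almost surely. Finally, $(L_n^0-\kappa(d))_+$ tends to zero in probability, hence almost surely along a subsequence. This gives the bound on the lower limit. $\Box$

\end{document}
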